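# Output Strictly Local Stringsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which stringsets are the output of an Output Strictly Local (OSL) function that writes the end of the word. They are exactly the stringsets accepted by a nondeterministic automaton whose cycles satisfy a matching condition, one for each periodic string. Deciding whether a given deterministic automaton accepts such a stringset is EXPSPACE-complete. The characterization also shows when a function with only local memory can produce long-distance phonotactics.

## 1 Introduction

A phonological map determines a phonotactic pattern, namely the set of its outputs. This paper asks which patterns are determined in this way by the OSL functions of Chandlee, Eyraud and Heinz (2015), henceforth CEH.

When comparing learning algorithms, CEH call the range of a $k$-OSL function a "$k$-OSL stringset", but they do not define or study this class. One might expect it to be the Strictly Local (SL) class, since an OSL function remembers only its last few output symbols. However, it consults those symbols only between transitions, and one transition may write many symbols. The places where the function pauses can therefore carry information. We determine exactly how much.

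The first result is an automata-theoretic characterization (Theorem 2). Away from periodic material, the pauses can carry any finite amount of information. Within repetitions of a string $u$, they can carry one alternative for each position of $u$ at which the continuation is not forced. There is no other obstruction. The second result is that membership in the class is decidable and EXPSPACE-complete (Theorem 4).

In both results the input alphabet and $k$ are unrestricted, and outputs end in a boundary symbol. If the boundary is not written, our condition remains necessary and the problem remains EXPSPACE-hard, but we characterize only the prefix-closed case.

Section 2 reviews earlier work and section 3 fixes notation. The class is defined in section 4 and characterized in section 5, and section 6 settles its complexity. Section 7 draws consequences for phonology, section 8 lists open questions, and section 9 concludes.

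## 2 Background and related work

The OSL functions and their Input Strictly Local (ISL) counterparts originate with Chandlee (2014) and Chandlee et al. (2014). The latter paper observes that their output languages need not be SL. For instance, the 1-OSL map $a\mapsto aa$ has image $(aa)^*$.

The closest recent study is Hampe (2026), which identifies rewrite rules whose output languages are not SL and finds such rules to be largely absent from the PBase database. Lambert and Heinz (2023; 2024) characterize the total ISL functions algebraically and show that the OSL functions have no corresponding characterization. To our knowledge, neither a characterization of OSL output languages nor a decision procedure for them has been given.

For partial ISL functions the question is easy. The map sending each accepting path of an automaton to its label is ISL, so every nonempty regular stringset is an image. This is essentially the theorem of Medvedev (1964), refined by Crespi Reghizzi and San Pietro (2011). Those constructions keep the state in the input, where an OSL function cannot look back at it. At the other extreme, homomorphisms produce the sets $W^*$ with $W$ finite, which symbolic dynamics studies as renewal systems (Restivo, 1989; Williams, 1990).

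Several of our tools are borrowed. The separate treatment of periodic and aperiodic material, and the marker lemma behind it, are due to Krieger (1982); Balliu et al. (2019) use a similar division for distributed algorithms. Reading a set of states conjunctively is the idea of the universal automaton (Lombardy and Sakarovitch, 2008). The lower bound uses fooling sets (Birget, 1992), in the spirit of the hardness proofs for automaton minimization of Jiang and Ravikumar (1993). It also uses automata that accept the incorrect computations (Meyer and Stockmeyer, 1972).

## 3 Preliminaries

We write $\lambda$ for the empty string, $\mathtt{Pref}$ for the set of prefixes, and $\mathtt{lcp}$ for the longest common prefix. $\mathtt{Suff}^n(w)$ is the suffix of $w$ of length $n$, or $w$ itself if $w$ is shorter. The *positions* of $w$ are $0,\dots,|w|$, and $w[s,t]$ is the substring between positions $s$ and $t$.

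A nonempty string is *primitive* if it is not a power of a shorter one. The strings $xy$ and $yx$ are *conjugate*. A string has *period* $p\ge1$ if any two of its symbols at distance $p$ are equal. A string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ (Fine and Wilf, 1965).

A stringset $L$ is SL if, for some $k$, the set $\{y\mid xy\in L\}$ is determined by $\mathtt{Suff}^{k-1}(x)$ for $x\in\mathtt{Pref}(L)$.

Let $f:\Sigma^*\to\Delta^*$ be subsequential, possibly partial, with nonempty domain. For each prefix $w$ of a string in the domain, let $f^p(w)=\mathtt{lcp}(f(w\Sigma^*))$ and $\mathtt{tails}_f(w)=\{(y,v)\mid f(wy)=f^p(w)v\}$. The function is *$k$-OSL* if $\mathtt{Suff}^{k-1}(f^p(w))$ determines $\mathtt{tails}_f(w)$. It is *OSL* if it is $k$-OSL for some $k$.

**Definition 1.** A *$k$-OSL transducer* is a deterministic transducer with an initial output $s$, at most one final output per state, and no useless states, such that:

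1. its states, called *contexts*, are strings in $\Delta^{\le k-1}$, and it starts in $\mathtt{Suff}^{k-1}(s)$;
2. a transition that leaves $c$ and writes $z$ enters $\mathtt{Suff}^{k-1}(cz)$;
3. it is *onward*: for each $c$, the strings that can be written from $c$ to the end of a computation have $\mathtt{lcp}$ equal to $\lambda$.

Thus the context is always $\mathtt{Suff}^{k-1}$ of the output so far, and a transition that writes $\lambda$ is a loop.

**Theorem 1** (CEH, Lemma 4 and Theorem 3). *A function is $k$-OSL iff a $k$-OSL transducer computes it.*

Deterministic automata (DFAs) are complete. Nondeterministic automata (NFAs) may have several initial states, have no $\lambda$-transitions, and are *trim*: every state lies on an accepting run. $L_p$ is the stringset accepted from state $p$.

## 4 Output Strictly Local stringsets

A transducer has only one final output in each context. If nothing in the output signals the end of the word, the need to stop can use up every context, as the next proposition shows.

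**Proposition 1.** *A nonempty prefix-closed stringset $L$ is the image of an OSL function iff it is SL.*

*Proof.* If $L$ is SL, the identity restricted to $L$ is OSL.

Conversely, let a $k$-OSL transducer have image $L$. Let $C$ be the set of values of $f^p$, so that $C\subseteq\mathtt{Pref}(L)=L$. Every $y\in L$ is $xv$, where $x\in C$ and $v$ is the final output of the context $\mathtt{Suff}^{k-1}(x)$. We claim, by induction on $|y|$, that $x=y$ and $v=\lambda$. Indeed, if $x$ were shorter than $y$, the claim for $x\in L$ would give $v=\lambda$, a contradiction. So $C=L$.

Let $B$ bound the lengths of the initial output and of all transition outputs. Take $y\in L$ with $|y|\ge B+k$, and $a\in\Delta$. Every prefix of $y$ is in $C$. Hence $ya\in L$ iff $ya=xz$ for some nonempty $z$ written by a transition leaving $\mathtt{Suff}^{k-1}(x)$. This depends only on $a$ and the last $B+k$ symbols of $y$, so $L$ is SL. □

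Phonotactic grammars ordinarily see word boundaries, so we let the function write one. Fix a symbol $\#\notin\Delta$.

**Definition 2.** A nonempty $L\subseteq\Delta^*$ is an *OSL stringset* if $L\#$ is the image of an OSL function over some finite input alphabet.

For example, $\mathtt{Pref}(\{aa,b\}^*)$ is an OSL stringset but is not SL. A 2-OSL transducer for it writes $aa$ and $b$ freely and finishes with $\#$ or $a\#$. Corollary 1 will show that every image of an OSL function is itself an OSL stringset, so the definition leaves no image out.

## 5 Automata characterization

Onwardness lets a transducer pause only where its next symbol is undetermined. Accordingly, call a stringset $Y$ *branching* if two strings of $Y\#$ begin with different symbols. Call a state $p$ branching if $L_p$ is.

For an automaton $\mathcal A$ and a nonempty string $u=u_0\cdots u_{|u|-1}$, let $\mathcal A\times u$ be the following graph. Its vertices are the pairs $(p,i)$, where $p$ is a state and the *phase* $i$ is an integer modulo $|u|$. There is an edge from $(p,i)$ to $(p',i+1)$ whenever $u_i$ leads from $p$ to $p'$. A *$u$-component* is a strongly connected component of this graph that contains a cycle.

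**Definition 3.** A set of $u$-components *can be staggered* if one can choose a vertex in each so that the chosen states are branching and the chosen phases are distinct. An NFA is *staggered* if, for every primitive $u$, the set of all its $u$-components can be staggered.

Conjugating $u$ only shifts the phases, so it suffices to check one string in each conjugacy class.

**Theorem 2.** *For nonempty $L\subseteq\Delta^*$, the following are equivalent.*

1. *$L$ is an OSL stringset.*
2. *$L$ is accepted by a staggered NFA.*
3. *$L\#$ is the image of a total OSL function.*

The proof takes five lemmas. We begin with necessity.

**Lemma 1.** *If $L$ or $L\#$ is the image of an OSL function, then a staggered NFA accepts $L$.*

*Proof.* Take a $k$-OSL transducer for the function. Forget its inputs and delete the loops that write $\lambda$. Replace every other transition by a path that spells its output through new states. Do the same for the initial and final outputs, making the context itself initial or final when the output is $\lambda$. This gives an NFA for the image.

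If the image is $L\#$, make the sources of the $\#$-transitions the final states, delete these transitions, and trim. In either case we have an NFA $\mathcal A$ for $L$. Every cycle of $\mathcal A$ passes through a context, and by onwardness every context on a cycle is branching.

In each $u$-component, choose a vertex $(c,i)$ with $c$ a context. A cycle through this vertex is labelled by a power $z$ of $u_i\cdots u_{|u|-1}u_0\cdots u_{i-1}$, and the transducer can write $z$ in going from $c$ to $c$. Hence $c=\mathtt{Suff}^{k-1}(cz^k)=\mathtt{Suff}^{k-1}(z^k)$, which depends only on $i$. Two chosen vertices with the same phase would therefore be equal. □

The size of a staggered NFA is not bounded in advance, so we next extract from it a certificate of bounded size.

Fix a DFA $\mathcal D$ for $L$ with state set $Q$, initial state $q_0$ and final states $F$. Let $n=\mathtt{card}(Q)$, $N=2^n$ and $\omega=n!$. Strings and maps act on states, and on sets of states, from the right. For $S\subseteq Q$, let
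$$Y_S=\{y\mid S\cdot y\subseteq F\}.$$
Let $\mathcal P$ be the deterministic automaton on the nonempty subsets of $Q$ in which $a$ leads from $S$ to $S\cdot a$. We call $S$ branching if $Y_S$ is. Since $\mathcal P$ has fewer than $N$ states, a nonempty $Y_S$ contains a string shorter than $N$.

Let $U$ consist of the lexicographically least member of each conjugacy class of primitive strings shorter than $N^2$. For $u\in U$, the string $u^\omega$ acts on $Q$ as an idempotent map $e_u$, and $u$ permutes $Q\cdot e_u$. Put $E=\{e_u\mid u\in U\}$.

If $\emptyset\ne S\subseteq Q\cdot e_u$, then $(S,0)$ lies on a cycle of $\mathcal P\times u$. By determinism this cycle is a whole $u$-component. We call it the *$u$-orbit* of $S$.

**Definition 4.** A *plan* for $\mathcal D$ assigns to each $e\in E$ a family $\mathcal F_e$ of nonempty subsets of $Q\cdot e$, subject to two conditions.

1. For each $u\in U$, the set of $u$-orbits of members of $\mathcal F_{e_u}$ can be staggered.
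2. Whenever $q_0\cdot x_0e_1x_1\cdots e_mx_m\in F$, with $x_i\in\Delta^*$ and $e_i\in E$, there are sets $S_i\in\mathcal F_{e_i}$ such that, with $S_0=\{q_0\}$,
$$S_{i-1}\cdot x_{i-1}e_i\subseteq S_i\quad(1\le i\le m),\qquad S_m\cdot x_m\subseteq F.$$

The set $U$ may be doubly exponential in $n$, but a plan has only one family for each idempotent. The next lemma shows that this is enough.

**Lemma 2.** *If a staggered NFA $\mathcal A$ accepts $L$, then $\mathcal D$ has a plan.*

*Proof.* For a state $p$ of $\mathcal A$, let $X(p)$ be the nonempty set of states $q_0\cdot x$ such that $x$ leads from an initial state to $p$. Then
$$X(p)\cdot y\subseteq X(p')\quad\text{whenever $y$ leads from $p$ to $p'$.}\tag{1}$$
Also $X(p)\subseteq F$ for final $p$. Hence $L_p\subseteq Y_{X(p)}$ for all $p$.

Say that a $u$-component of $\mathcal A$ *yields* $S$ if it has a vertex $(p,0)$ with $X(p)\cdot e_u=S$. Let $\mathcal F_e$ consist of the sets that are yielded by some $u$-component for *every* $u\in U$ with $e_u=e$.

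*Condition 1.* Suppose one $u$-component yields both $S$ and $S'$. Applying $e_u$ to (1) gives $S\cdot u^j\subseteq S'$ and $S'\cdot u^{j'}\subseteq S$ for some $j,j'$. As $u$ permutes $Q\cdot e_u$, these are equalities, so $S$ and $S'$ have the same orbit. Distinct orbits thus come from distinct components.

Now let a component yield $S$ through $(p,0)$, and let $(p^*,i)$ be its chosen vertex. Let $u^j$ label a cycle at $(p,0)$, and let $y$ label a path from $(p,0)$ to $(p^*,i)$. By (1),
$$S\cdot y=X(p)\cdot u^{j\omega}y\subseteq X(p^*).$$
So $L_{p^*}\subseteq Y_{S\cdot y}$, and $S\cdot y$ is branching. Choosing the vertex $(S\cdot y,i)$ for one such $S$ in each orbit staggers the orbits.

*Condition 2.* Let $\mathcal A$ have $\alpha$ states. Let $W_e$ be the concatenation of the strings $(u^\omega)^\alpha$ over all $u\in U$ with $e_u=e$. This string acts as $e$. Under the hypothesis of the condition, $\mathcal A$ therefore has an accepting run on
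$$x_0W_{e_1}^nx_1\cdots W_{e_m}^nx_m.$$

Inside $W_{e_i}^n$, consider the states $p$ of this run at the boundaries of the factors $u^\omega$. By (1), the sets $X(p)\cdot e_i$ form an increasing chain. The chain grows at most $n-1$ times, so it has a constant value $S_i$ throughout some copy of $W_{e_i}$. In that copy, the $\alpha+1$ boundaries of each factor $(u^\omega)^\alpha$ include a repeated state. Hence a $u$-component yields $S_i$ for each relevant $u$, and $S_i\in\mathcal F_{e_i}$.

Let $p_i$ be the state at the start of that copy. From $p_{i-1}$ to $p_i$ the run reads $W_{e_{i-1}}^jx_{i-1}W_{e_i}^{j'}$ with $j\ge1$. Applying $e_i$ to (1) gives $S_{i-1}\cdot x_{i-1}e_i\subseteq S_i$. The first and last inclusions follow in the same way from the two ends of the run. □

A plan says where to pause in periodic material. Elsewhere we need landmarks that can be recognized locally. These come from a finite-string form of Krieger's marker lemma, which we prove for completeness. Given $K\ge2$, call a position $t\ge2K$ of $w$ *irregular* if $w[t-2K,t]$ has no period less than $K$.

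**Lemma 3.** *There are $R\ge2K$ and $\mathcal M\subseteq\Delta^{2R}$ with the following property. Call a position $t$ of $w$ marked if $R\le t\le|w|-R$ and $w[t-R,t+R]\in\mathcal M$. Then marked positions are irregular and at least $K$ apart. Moreover, every irregular $t$ with $R+K\le t\le|w|-R-K$ is at distance less than $K$ from a marked position.*

*Proof.* Let $y_1,\dots,y_h$ be the strings of length $2K$ with no period less than $K$. In round $j$, select every position at which an occurrence of $y_j$ ends, unless it is at distance less than $K$ from a position selected in an earlier round.

Two occurrences of $y_j$ end at least $K$ apart, so all selected positions are at least $K$ apart. Every irregular position is at distance less than $K$ from a selected one. By induction, selection in round $j$ depends only on the symbols within distance $(j+1)K$. Take $R=(h+2)K$, and let $\mathcal M$ consist of the strings of length $2R$ whose middle position is selected. □

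The next lemma contains the main idea: the distance from a marker to the next pause can name a set of states.

**Lemma 4.** *Suppose $\mathcal D$ has a plan. There are numbers $r\ge n$ and $B\ge N$, and a partial map $\sigma$ from $\Delta^r$ to branching subsets of $Q$, with the following property. Every $w\in L$ factors as $z_1\cdots z_{m+1}$, with $m\ge0$ and all $|z_i|\le B$, so that the sets $T_0=\{q_0\}$ and $T_i=\sigma(\mathtt{Suff}^r(z_1\cdots z_i))$ are defined and satisfy*
$$T_{i-1}\cdot z_i\subseteq T_i\quad(1\le i\le m),\qquad T_m\cdot z_{m+1}\subseteq F.$$

*Proof.* Apply Lemma 3 with $K=N^2$, and put $r=2R+K$. List the nonempty subsets of $Q$ as $Z_0,\dots,Z_{N-1}$, repeating one. For each $u\in U$, fix a choice of vertices as in condition 1 of the plan. Define $\sigma(c)$ in two cases.

- **(a)** Suppose $c$ is a suffix of $u^ru_0\cdots u_{i-1}$, with $u\in U$ and $0\le i<|u|$. If a vertex $(S,i)$ was chosen for $u$, put $\sigma(c)=S$.
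- **(b)** Suppose position $R+K-d$ of $c$ is marked, with $0\le d<K$. Put $\sigma(c)=Z_{\lfloor d/N\rfloor}\cdot\mathtt{Suff}^d(c)$, provided this set is branching.

In (a), the pair $(u,i)$ is unique by Fine and Wilf's theorem and primitivity. In (b), $d$ is unique because marked positions are at least $K$ apart. The cases are disjoint because a string as in (a) has no irregular position.

Put $G=R+2K$ and $H=2G+(2\omega+r+1)K$. Divide $w\in L$ into blocks of length $H$ and a shorter remainder. The *core* of a block is what remains after removing $G$ symbols at each end. Call a block *periodic* if its core has a period less than $K$.

The core of a periodic block contains $u^\omega u^ru^\omega$ for some $u\in U$. Fix one such occurrence in each periodic block, and regard its first factor $u^\omega$ as the letter $e_u$. Condition 2 of the plan then supplies a set $S_i$ for the $i$th periodic block.

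Define a set $V_t$ for each position $t$ of $w$. Put $V_0=\{q_0\}$. Put $V_t=S_i$ if the $i$th of these factors ends at $t$, and otherwise put $V_t=V_{t-1}\cdot w[t-1,t]$. Then
$$V_s\cdot w[s,t]\subseteq V_t\quad(s\le t),\qquad V_{|w|}\subseteq F.\tag{2}$$
It suffices to find, inside each block, a position $t$ with $\sigma(w[t-r,t])=V_t$. Cutting $w$ at these positions proves the lemma with $B=2H$.

*Periodic blocks.* While the last factor $u^\omega$ is read, $V_t$ and its phase run through the whole $u$-orbit of $S_i$. At the chosen vertex of that orbit, case (a) gives $\sigma(w[t-r,t])=V_t$.

*Other blocks.* The core contains an irregular position. Otherwise each of its substrings of length $2K$ would have a period less than $K$. By Fine and Wilf's theorem, consecutive ones would have the same least period, and the core would have that period too.

So some marked position $\mu$ is at distance less than $K$ from the core. Put $s=\mu+R$. The positions $s-r,\dots,s+K$ lie in the block. Let $V_s=Z_j$, so that $V_{s+d}=Z_j\cdot w[s,s+d]$ for $0\le d\le K$. For $jN\le d<(j+1)N$, case (b) gives
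$$\sigma(w[s+d-r,s+d])=V_{s+d}$$
whenever $V_{s+d}$ is branching.

Suppose none of these $N$ sets is branching. By (2), each $Y_{V_t}$ contains the rest of $w$ after $t$. Hence, one symbol at a time, every string of $Y_{V_{s+jN}}$ must begin with the next $N$ symbols of $w$. This is impossible, since that stringset contains a string shorter than $N$. □

**Lemma 5.** *If $\mathcal D$ has a plan, then $L\#$ is the image of a total OSL function.*

*Proof.* If $L$ has one member, use a constant function. Otherwise $s=\mathtt{lcp}(L\#)$ lies in $\Delta^*$, and $|s|<n\le r$. Extend the map of Lemma 4 by $\sigma(s)=\{q_0\cdot s\}$, which is branching.

We build an $(r+1)$-OSL transducer with initial output $s$. Call the strings in the domain of $\sigma$ *open* contexts. There is an input symbol $\langle z\rangle$ for each $z\in\Delta^{\le B}\cup\Delta^{\le B}\#$. In an open context $c$, the symbol $\langle z\rangle$ writes $z$ in two cases:

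- $z\in\Delta^*$, the context $c'=\mathtt{Suff}^r(cz)$ is open, and $\sigma(c)\cdot z\subseteq\sigma(c')$;
- $z\in Y_{\sigma(c)}\#$.

The contexts entered in the second case end in $\#$ and are called *closed*. All remaining transitions, including all those leaving closed contexts, write $\lambda$. The final output is $\lambda$ in a closed context, and any member of $Y_{\sigma(c)}\#$ in an open context $c$. Unreachable contexts are discarded.

The function computed is total. The transducer is onward at closed contexts, which write nothing. It is onward at an open $c$ because $\sigma(c)$ is branching, as witnessed by two strings of $Y_{\sigma(c)}$ of length at most $N\le B$.

If the transducer has written $x$ and is in an open context $c$, then $q_0\cdot x\in\sigma(c)$ by induction. So every output lies in $L\#$. Conversely, factor $w\in L$ as in Lemma 4. Remove the prefix $s$ from the first factor and append $\#$ to the last. The corresponding input symbols produce $w\#$. □

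*Proof of Theorem 2.* Lemma 1 shows that the first statement implies the second. Lemmas 2 and 5 show that the second implies the third. The third implies the first by definition. □

The same cycle of implications gives the following.

**Corollary 1.** *Every image of an OSL function is an OSL stringset. A DFA with nonempty language accepts an OSL stringset iff it has a plan.*

## 6 Recognizing OSL stringsets

### 6.1 Decision algorithm

The input is a DFA together with its alphabet. The algorithm rejects if the language is empty. Otherwise it tries every assignment of families $\mathcal F_e$ and accepts if one is a plan.

**Lemma 6.** *This algorithm is correct and runs in exponential space.*

*Proof.* Correctness is Corollary 1. An assignment consists of at most $n^n$ families of fewer than $N$ sets each.

The members of $U$ have exponential length and can be enumerated one at a time, which also computes $E$. For each $u$, condition 1 is a bipartite matching problem between orbits and phases, read off a graph with fewer than $N^3$ vertices.

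Condition 2 is an inclusion between two automata over $\Delta\cup E$. The first is $\mathcal D$, with each $e$ acting as itself. The second extends $\mathcal P$: it starts in $\{q_0\}$, accepts in the subsets of $F$, and on $e$ moves from $S$ to any $S'\in\mathcal F_e$ containing $S\cdot e$. Both have exponential size, and inclusion can be tested in space polynomial in their sizes. □

### 6.2 Lower bound

We prove hardness first for an intersection of DFAs, and then replace the intersection by a single DFA. Both steps use the following observation.

**Remark 1.** Let an NFA have $\alpha$ states. A run that reads $u^\alpha$ repeats a state at the boundaries of the copies of $u$. It thus passes through a phase-0 vertex of some $u$-component, which we say it *visits*. Any two phase-0 vertices of a component are joined by a power of $u$. Hence two runs that visit the same component can be *spliced*: follow the first, read a power of $u$, and continue with the second.

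**Theorem 3** (see Schwarzentruber, 2019, Theorem 5). *The following problem is EXPSPACE-complete. Given $m\ge1$ in unary, a finite set $\Gamma$ of square tiles with coloured edges, and a seed tile, decide whether some rectangle of width $2^m$ can be tiled so that adjacent edges match, the border is white, and the seed is at the top left.*

**Lemma 7.** *From an instance of this problem one can compute, in polynomial time, a list of DFAs whose intersection $J$ is nonempty and is an OSL stringset iff there is no tiling.*

*Proof.* **An automaton for errors.** Write tilings row by row. A nonempty string over $\Gamma$ fails to be a tiling iff its length is not a multiple of $2^m$, or it has a wrong seed, a nonwhite border edge, a horizontal mismatch, or a vertical mismatch between tiles $2^m$ apart.

Each fault can be detected by a nondeterministic automaton with polynomially many control states and a counter modulo $2^m$. At each step it may test whether the counter is $0$ or $2^m-1$, and it then increments or resets the counter. Let $M$ be the union of these automata. We may assume that the new control state determines the counter operation. We may also assume that $M$ has one initial state $\iota$ and one final state $\varphi\neq\iota$, both with counter $0$. There is no tiling iff $M$ accepts every string of length at least 2.

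**Shadows.** Add six *shadow* states $s_0,s_1,s_2,t_0,t_1,t_2$, each with a new control state and counter $0$. On every tile they have the transitions $s_0\to s_1\to s_2\to s_2$ and $t_0\to t_1\to t_2\to t_2$.

Write each state as its control followed by its counter, in binary. Add isolated states so that the states are exactly the $\ell$-bit numerals $\beta_0,\dots,\beta_{2^\ell-1}$, listed in increasing order. States other than the shadows are *ordinary*.

For a shadow $a$, let $\mathrm{In}(a)=\mathrm{Out}(a)=\{a\}$. For ordinary $a$, let
$$\mathrm{In}(a)=\{a,s_0,t_0\},\qquad\mathrm{Out}(a)=\{a,s_2,t_2\},$$
except that $s_0$ is omitted from $\mathrm{In}(\iota)$ and $t_2$ from $\mathrm{Out}(\varphi)$. Call a triple $(a,w,b)$ *good* if $w$ leads from a state in $\mathrm{In}(a)$ to a state in $\mathrm{Out}(b)$, or if $(a,b)=(\iota,\varphi)$ and $|w|\ge2$. Three facts follow directly.

- **(G1)** Each $(a,\lambda,a)$ is good. If $a\ne b$, then $(a,\lambda,b)$ and $(b,\lambda,a)$ are not both good.
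- **(G2)** Let $a,b$ be ordinary. If $|w|\le1$, then $(a,w,b)$ is good iff $w$ leads from $a$ to $b$. If $|w|\ge2$, it is always good.
- **(G3)** No triple $(\iota,w,s_j)$ or $(t_j,w,\varphi)$ is good.

**The stringset.** Let $\square$ and $?$ be new symbols. For $\gamma\in\Gamma\cup\{\square\}$, define the *block*
$$u_\gamma=\gamma\,\beta_0\beta_1\cdots\beta_{2^\ell-1}.$$
For $v\in(\Gamma\cup\{\square\})^*$, let $u_v$ be the corresponding concatenation of blocks, and let $\bar v$ be $v$ with $\square$ erased. The stringset $J$ consists of:

- the strings $a\,u_v\,?\,b$ such that $(a,\bar v,b)$ is good;
- the *early stops*, which are the prefixes of strings $a\,u_v$ that end with a complete numeral.

Polynomially many small DFAs check the format. One checks the overall shape, including that completed blocks end exactly at the all-ones numeral. For each $i$, another checks that bit $i$ starts each block at $0$ and flips exactly when all lower bits were $1$.

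To check goodness, let $c$ and $c'$ be the counters of $a$ and $b$. Consider the following data: the two controls, the results of the counter tests on $c$ and $c'$, and either $\bar v$ (if $|\bar v|\le1$) or the fact that $|\bar v|\ge2$. These data take polynomially many values. For each value, by (G2) and the form of the shadows, goodness is either constant or equivalent to one of the equations $c'=c$ and $c'=c+1$ modulo $2^m$. One DFA per counter bit can store the data, store that bit of $c$ and of $c+1$, and check that bit of the equation. So $J$ is an intersection of the required kind.

**If $J$ is an OSL stringset, there is no tiling.** Take a staggered NFA for $J$ with $\alpha$ states, and let $u=u_\square$, which is primitive. If $(p,i)$ lies in a $u$-component, then $p$ is reached by a string ending in $u\,u[0,i]$. In $J\#$, the next symbol after such a string is forced unless a numeral has just ended. So only $2^\ell$ phases can carry branching states, and there are at most $2^\ell$ components.

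For each numeral $a$, let $C_a$ be a component visited by an accepting run on $a\,u^\alpha\,?\,a$. By splicing and (G1), these $2^\ell$ components are distinct. Hence there are no others.

Let $w=\gamma_1\cdots\gamma_h\in\Gamma^*$ with $h\ge2$. An accepting run on
$$\iota\,u^\alpha u_{\gamma_1}u^\alpha\cdots u_{\gamma_h}u^\alpha\,?\,\varphi$$
visits components $C_{a_0},\dots,C_{a_h}$ in the successive factors $u^\alpha$. Splicing it with the runs that define these components shows that all the triples
$$(\iota,\gamma_1\cdots\gamma_i,a_i),\qquad(a_i,\gamma_{i+1}\cdots\gamma_h,\varphi),\qquad(a_{i-1},\gamma_i,a_i)$$
are good. By (G3), every $a_i$ is ordinary. By (G2), $a_0,\dots,a_h$ is then a run of $M$ on $w$ from $\iota$ to $\varphi$.

**If there is no tiling, $J$ is an OSL stringset.** In this case every good triple is witnessed by a path. Build an NFA with one *hub* for each numeral and the following paths through new states:

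- one spelling $u_\gamma$ from hub $a$ to hub $b$, for each transition from $a$ to $b$ on $\gamma$, including those of the shadows;
- one spelling $u_\square$ from each hub to itself;
- one spelling $a$ from a new initial state to each hub in $\mathrm{In}(a)$;
- one spelling $?\,b$ from each hub in $\mathrm{Out}(b)$ to a new final state.

Make the hubs final, together with every state on a block path at which a numeral ends. Each $\mathrm{In}(a)$ contains a shadow, from which any sequence of blocks can be read, so all early stops are accepted. Thus the NFA accepts $J$.

Let $z$ be primitive and have a component. All blocks have the same length, and each contains exactly one symbol that is not a bit. After conjugation, therefore, $z$ is a concatenation of blocks, and each $z$-component contains a vertex $(\beta_j,0)$ with $\beta_j$ a hub.

From one such vertex, follow a cycle to the end of the numeral $\beta_j$ in the first block. The state reached is final and has an outgoing transition, so it is branching. Distinct components use distinct $j$, and hence distinct phases. The NFA is staggered, and Theorem 2 applies. □

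The second step uses a shortage of phases to force one part of any staggered NFA to accept an intersection.

**Lemma 8.** *Given DFAs $\mathcal D_1,\dots,\mathcal D_n$ over $\Delta$ with nonempty intersection $J$, one can compute in polynomial time a DFA whose language is an OSL stringset iff $J$ is.*

*Proof.* Let $\mathcal D_i$ accept $L_i$, and let $d$ be the total number of states. All symbols introduced below are new. Let $h$ be the homomorphism $a\mapsto a\circ^{2d}$, and put
$$O_1=h(\Delta^*)\,\Delta\,\{\circ^j\mid0\le j<d\},\qquad O_2=h(\Delta^*)\,\Delta\,\{\circ^j\mid d\le j<2d\}.$$
For $1\le i\le n$, define
$$P_0=h(J),\qquad P_i=h(L_i)\cup O_1,\qquad P_{n+i}=h(\Delta^*\setminus L_i)\cup O_2.$$

Let $\mathcal I$ consist of the sets $\{i\}$ for $1\le i\le2n$, the sets $\{0,i\}$ for $1\le i\le n$, and $I^*=\{0,n+1,\dots,2n\}$. Write $P_I=\bigcup_{i\in I}P_i$. Then $P_{\{0,i\}}=P_i$ and $P_{I^*}=h(\Delta^*)\cup O_2$. So every $P_I$ with $I\in\mathcal I$ has a DFA of polynomial size, and
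$$\bigcap_{I\in\mathcal I,\ 0\in I}P_I=h(J).\tag{3}$$

Let $g=\diamond\,\bullet^{2n}$. With symbols $[I]$, $\dagger_i$ and $\vdash$, define
$$L=\bigcup_{I\in\mathcal I}\,[I]\;g^*\,\bigl(\mathtt{Pref}(g)\ \cup\ \{\dagger_i\mid i\in I\}\ \cup\ {\vdash}P_I\bigr).$$
A DFA for $L$ can be built in polynomial time.

**From $L$ to $J$.** Let $\mathcal A$ be a staggered NFA for $L$. It has at most $|g|=2n+1$ $g$-components. For $y$ beginning with $\vdash$ or some $\dagger_i$, say that a component *serves* $(I,y)$ if an accepting run on a string of $[I]g^*y$ visits it. By Remark 1, every pair with $[I]y\in L$ is served. Moreover, if one component serves both $(I,y)$ and $(I',y')$, then $[I]y'\in L$.

For $1\le i\le2n$, let $C_i$ serve $(\{i\},\dagger_i)$. These components are distinct, and none serves a pair $(I,\dagger_0)$. So there is exactly one more component $C_0$, and it serves $(I,\dagger_0)$ for every $I\in\mathcal I$ containing $0$.

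Take as new initial states those reached from a phase-0 vertex of $C_0$ by a string of $g^*{\vdash}$, and trim. Call the result $\mathcal A'$. By splicing and (3), it accepts only strings of $h(J)$.

Conversely, let $y\in h(J)$ and $1\le i\le n$. The pair $(I^*,{\vdash}y)$ is not served by $C_i$, because $[I^*]\dagger_i\notin L$. It is not served by $C_{n+i}$, because $y\notin P_{n+i}$. So $C_0$ serves it, and $\mathcal A'$ accepts exactly $h(J)$. Each state of $\mathcal A'$ keeps all its successors, so $\mathcal A'$ is staggered.

Now keep the states of $\mathcal A'$ that are reached by strings of $h(\Delta^*)$, and let $a$ lead wherever $h(a)$ led. This gives an NFA $\mathcal A''$ for $J$. A discarded state must read $\circ$ next and is not branching, while a kept state cannot read $\circ$.

If $u$ is primitive, so is $h(u)$. The map $(p,i)\mapsto(p,(2d+1)i)$ sends distinct $u$-components of $\mathcal A''$ into distinct $h(u)$-components of $\mathcal A'$. The chosen vertex of such an $h(u)$-component has a kept state, and hence a phase divisible by $2d+1$. It therefore comes from a branching vertex of the $u$-component. Thus $\mathcal A''$ is staggered.

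**From $J$ to $L$.** To *subdivide* an automaton is to replace each transition on $a$ by a path spelling $h(a)$. Form NFAs $\mathcal A_i$ for the stringsets $P_i$ as follows, where $1\le i\le n$:

- $\mathcal A_0$ subdivides a staggered NFA for $J$;
- $\mathcal A_i$ subdivides $\mathcal D_i$, and the states at depths $1,\dots,d$ of each path are also final;
- $\mathcal A_{n+i}$ subdivides the complement of $\mathcal D_i$, and the states at depths $d+1,\dots,2d$ are also final.

Add hubs $0,\dots,2n$, each on its own cycle spelling $g$, with all states of these cycles final. From a new initial state, $[I]$ leads to each hub in $I$. From hub $i$, the symbol $\dagger_i$ leads to a new final state, and $\vdash$ leads to the initial states of $\mathcal A_i$. After trimming, this is an NFA for $L$.

There are $2n+1$ $g$-components, each branching at every phase, so they can be staggered. Up to conjugation, any other primitive string with a component is $h(u)$ for a primitive $u$. Its components in $\mathcal A_0$ inherit distinct phases divisible by $2d+1$.

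Each of its components in $\mathcal A_1,\dots,\mathcal A_n$ contains a vertex $(q,0)$ with $q$ an original DFA state. So there are at most $d$ of them, and each is branching at all the phases $1,\dots,d$. We give them distinct phases from this range. The remaining components use the phases $d+1,\dots,2d$ in the same way. The NFA is staggered. □

**Theorem 4.** *Deciding whether a DFA accepts an OSL stringset is EXPSPACE-complete. Deciding whether it accepts the image of an OSL function is EXPSPACE-hard.*

*Proof.* The first statement follows from Lemmas 6, 7 and 8 and Theorem 3, since EXPSPACE is closed under complement. For the second, replace $L$ by $L\#$. □

By comparison, whether a DFA accepts an SL stringset can be decided in polynomial time (Caron, 2000). For images of partial ISL functions, only nonemptiness needs testing. Another property of DFAs recently shown to be EXPSPACE-complete is primality (Delb et al., 2026).

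## 7 Phonology

Every nonempty SL stringset is an OSL stringset. In its usual automaton the last $k-1$ symbols determine the state, so each $u$ has at most one component. That component contains a branching state, as does every cycle of a trim automaton.

For long-distance patterns, Theorem 2 and Remark 1 give a simple test.

**Corollary 2.** *Let $L$ be an OSL stringset and $u$ a primitive string. Suppose $x_1,\dots,x_m$ and $y_1,\dots,y_m$ are such that, for all $j$, $x_iu^jy_{i'}\in L$ iff $i=i'$. Then $m\le|u|$.*

*Proof.* In a staggered NFA with $\alpha$ states, accepting runs on the strings $x_iu^\alpha y_i$ visit distinct $u$-components, and these need distinct phases. □

Consider sibilant harmony over the consonants s, ʃ, t and the vowels a, i, which bans words containing both s and ʃ. Taking $u=$ a shows that this is not an OSL stringset. By Corollary 1 it is not the image of any OSL function, however abstract the underlying forms.

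Now require in addition that words consist of CV syllables. The resulting pattern *is* an OSL stringset, already with $k=2$:

- at the start, the transducer writes sV, tV, ʃ, t or $\#$;
- after a vowel, it writes sV, tV or $\#$;
- after a consonant, it writes Vʃ, Vt or V$\#$.

The harmonic class is stored in whether the transducer pauses after vowels or after consonants. So although long-distance agreement is not OSL as a map, as CEH explain, its surface pattern can be the output of an OSL function. The capacity is limited. A three-way sibilant harmony in a CV language is excluded by Corollary 2 with $u=$ ta.

Direction of application is also visible in the outputs. Let $L$ consist of the strings $x(cd)^jx$ and $x(cd)^jcx$, with $x\in\{a,b\}$ and $j\ge0$. Its natural automaton has two cycles, each branching at both phases, so $L$ is an OSL stringset. Its reversal also needs two components, but there $d$ is always followed by $c$, so only one phase can branch. Hence left-to-right and right-to-left OSL functions produce incomparable classes of stringsets.

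## 8 Future Work

We do not know whether being the image of an OSL function is decidable when no boundary is written. Proposition 1 shows that final outputs then impose a further constraint. Our construction also uses a very large $k$ and a very large input alphabet. It would be useful to know the least $k$ that suffices, and what changes when underlying and surface forms share one alphabet. Finally, the alphabet in our lower bound grows with the instance, and we have not treated fixed alphabets.

## 9 Conclusion

The OSL stringsets are the stringsets of staggered automata. They properly include the nonempty SL stringsets and exclude some simple harmony patterns. The only limit on them is the number of distinct places at which a transducer can pause within a repeated string. Whether a regular stringset respects this limit is decidable, and the problem is EXPSPACE-complete.
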